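\documentclass[letterpaper,10pt]{article}
\usepackage[total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\Center}{\textsc{Center}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE\bf Homogeneous Formulation of Quadratic Cone Programs for Infeasibility Detection at the Cost of Conjugate Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raghunathan embedded a convex Quadratic Program (QP) in an always feasible QP whose solution either solves the original problem or shows it to be infeasible, and solved the embedding in $O(n^2|\log\epsilon|)$ interior point iterations. We extend the embedding to arbitrary products of convex cones and give an Infeasible Interior Point Method (IIPM) with three properties. (i) An iteration takes $\Ot(n)$ matrix-vector products and cone operations and $\Ot(n^2)$ further arithmetic. Up to logarithms, these are the worst-case counts for conjugate gradients on one Newton system. (ii) The number of iterations per digit of accuracy is $O(1)$ for any number of linear and second-order cones together with a bounded number of semidefinite blocks, $O(n^{1/8})$ with any number of semidefinite blocks, and $O(n^{1/4})$ in general. (iii) No bound on the solution and no constraint qualification is needed. Consequently, sparse second-order cone programs take $\Ot(n^2)$ operations per digit. Semidefinite programs of order $d$ with $O(d^2)$ nonzero coefficients take $\Ot(d^{\omega+2})$, where the previous exponent was $\max\{2\omega,4.5\}$. The method is randomized, its output is always correct, and all counts refer to exact real arithmetic.
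\end{abstract}

\section{Introduction}\label{sec:intro}

Optimization-based control solves a convex program at every sampling instant. In linear Model Predictive Control this program is a Quadratic Program (QP)~\cite{RWR}. Ellipsoidal terminal sets, friction and thrust limits, and robustness requirements add second-order and semidefinite constraints, which turn the QP into a Quadratic Cone Program (QCP). A solver placed in a control loop, or at a node of a branch-and-bound tree, must also recognize infeasible instances within a predictable amount of work.

Interior Point Methods (IPMs) recognize infeasibility through homogeneous embeddings. These were introduced for Linear Programs (LPs) in~\cite{YTM} and extended to complementarity problems~\cite{Ye97,AY,Yoshise,EIQP} and to general cones~\cite{NTY}. Embeddings that keep a quadratic objective are studied in~\cite{OD,Clarabel,Banjac,CSO}. The best iteration bound in this line of work is $O(\sqrt\nu|\log\epsilon|)$, where $\nu$ is the barrier parameter, equal to $n$ for a QP. Raghunathan~\cite{Rag} found an embedding of a QP that is itself a QP with one more variable. He proved that an Infeasible IPM (IIPM) solves it in $O(n^2|\log\epsilon|)$ iterations, provided that the starting point dominates a primal-dual solution.

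Each iteration of these methods solves a Newton system. In exact arithmetic, Conjugate Gradients (CG) does so with $O(n)$ matrix-vector products and $O(n^2)$ other operations, so a digit of accuracy costs $\sqrt\nu$ times as much. Much effort has gone into amortizing the factor $\sqrt\nu$. Let $\omega$ be the exponent of matrix multiplication. For LPs a cost of $n^{\omega+o(1)}$ per digit has been reached~\cite{CLS,JKZ}. A bound with leading term $n^\omega$ is also known for Second-Order Cone Programs (SOCPs)~\cite{WeiYe}. For a Semidefinite Program (SDP) of order $d$ with $m$ constraints and $\nnz$ nonzero coefficients, the bounds per digit in~\cite{JKLPS}, \cite{HJSTZ} and~\cite{LSW} are, up to factors $d^{o(1)}$,
\begin{equation}\label{sdpknown}
\sqrt d\,(md^2+m^\omega+d^\omega),\qquad \sqrt d\,(m^2+d^4)+m^\omega+d^{2\omega},\qquad m(\nnz+m^2+d^\omega).
\end{equation}
The dense case with $m$ comparable to $d$ was recently improved in~\cite{SDP35}. For strongly self-concordant barriers, the quasi-Newton method of~\cite{Vladu} uses $\Ot(\sqrt{n\nu})$ gradients per digit, with $O(n^2)$ further operations for each.

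We extend the embedding of~\cite{Rag} to a product of arbitrary cones, with dimensions $n_i$ and barrier parameters $\nu_i$, and give a new IIPM for it. An iteration of the IIPM has, up to logarithms, the operation counts of one CG solve. The number of iterations per digit is $O(\sqrt{\bar\nu})$, where
\[
\bar\nu=O\Big(1+\frac1n\sum_i\nu_i\min\{n_i,\sqrt n\}\Big)
\]
takes the place of $\nu=\sum_i\nu_i$ (Theorem~\ref{thm:main}). For every cone, this either makes the count constant or divides it by at least $n^{1/4}$. The count is constant for the QPs of~\cite{Rag}. Our main interest is in large nonpolyhedral blocks: the count is also constant for SOCPs with cones of any dimension, and for SDPs. For SDPs we obtain $\Ot((m+d)(\nnz+d^\omega))$ operations per digit. When $m$ and $\nnz$ are of order $d^2$, as for the Lov\'asz theta number of a dense graph, this lowers the best exponent in~\eqref{sdpknown} from $\max\{2\omega,4.5\}$ to $\omega+2$. We also remove the hypothesis on the starting point. The price is an unstable form of linear algebra, and we make no claim about floating-point or bit complexity.

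The IIPM recenters by Douglas--Rachford splitting~\cite{LM} in the metric of one fixed Hessian. A block is \emph{frozen} when its splitting variable reaches a threshold, and from then on it is solved implicitly. The main point of the analysis is that, with suitable weights on the barriers, $O(\sqrt n)$ splitting steps contract the error while the frozen blocks have total dimension $O(\sqrt n)$. Several ingredients are borrowed. Splitting was applied to barrier subproblems in~\cite{ABIP}. Long steps with a single matrix inverse, through a nonexpansive fixed-point equation, are used for LPs in~\cite{JKZ}, which is the closest earlier algorithm. Our measure of error is the one used for symmetric cones in~\cite{Permenter}. Weighted centers follow~\cite{JRTV}, the artificial variable follows~\cite{KMY}, and treating a few fast-moving coordinates separately goes back to~\cite{Karmarkar}. The solver for repeated linear systems is that of Eberly et al.~\cite{EGGSV}.

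In \S\ref{sec:form} we state the problem, the assumptions and the cost model. The embedding is the subject of \S\ref{sec:hom}. In \S\ref{sec:iipm} we describe the IIPM and prove its complexity. We specialize the result to the standard cones in \S\ref{sec:cones} and conclude in \S\ref{sec:concl}.

\emph{Notation}. The dual of a cone $\K$ is $\K^*$. The part of a vector $x$ in block $i$ is $x_i$, and the part in a set of blocks $S$ is $x_S$. For pairs $u=(x,s)$ and $u'=(x',s')$ we write $G(u)=x^Ts$ and $[u,u']=x^Ts'+s^Tx'$, so that $G(u-u')=G(u)-[u,u']+G(u')$. The symbol $\Ot$ hides powers of the logarithm of the dimension. The number $\omega$ may be any exponent for which $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations.

\section{Problem Formulation}\label{sec:form}

We study the QCP
\begin{equation}\label{qcp}
\min_{y\in\R^n}\ \psi(y):=\half y^TCy+c^Ty\quad\text{s.t.}\quad Ey=f,\quad y\in\K=\prod_i\K_i,
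\end{equation}
with $C$ symmetric, $E\in\R^{m\times n}$ and $\K_i\subset\R^{n_i}$. The QP of~\cite{Rag} is the case $\K_i=\R_+$. Our first two assumptions are the ones made there.

\begin{assumption}\label{as:E}
The rows of $E$ are linearly independent.
\end{assumption}
\begin{assumption}\label{as:C}
The matrix $C$ is positive definite on the null space of $E$.
\end{assumption}
\begin{assumption}\label{as:K}
Each $\K_i$ is a closed convex pointed cone. It comes with an interior point $e_i$ and a logarithmically homogeneous self-concordant barrier $F_i$ of parameter $\nu_i\le n_i$.
\end{assumption}
The usual barriers of the standard cones satisfy Assumption~\ref{as:K}. Problems that are convex but violate Assumption~\ref{as:C}, such as linear SDPs, are covered by Theorem~\ref{thm:main}(b).

\subsection{Barriers}

Given positive weights $w=(w_i)$, put $F=\sum_iw_iF_i$ and $\nu(w)=\sum_iw_i\nu_i$. For $a,p\in\inter\K$ define $\tilde a=-\nabla F(a)$, the norm $\|g\|_a=(g^T\nabla^2F(a)g)^{1/2}$ with dual norm $\|\cdot\|_a^*$, and the divergence
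\[
\Phi(a,p)=(\tilde a-\tilde p)^T(p-a)=\tilde a^Tp+\tilde p^Ta-2\nu(w).
\]
The divergence is symmetric and is a sum of nonnegative terms, one per block. When $\min_iw_i\ge1$, the function $F$ is a barrier of parameter $\nu(w)$ and the following facts hold; see~\cite[Chapter~2]{NN}, and~\cite[Theorem~4.1.7]{Nes} for (B4). The dual statements are the primal ones applied to the conjugate barrier.
\begin{enumerate}[(B1)]
\item $\nabla^2F(a)a=\tilde a$ and $a^T\tilde a=\nu(w)$. The maps $\nabla F$ and $\nabla^2F$ are homogeneous of degrees $-1$ and $-2$.
\item If $\|g\|_a<1$ then $a+g\in\inter\K$. If $\|g\|_a^*<1$ then $\tilde a+g\in\inter\K^*$.
\item If $g\in\K$ then $\|g\|_a\le\tilde a^Tg$. If $g\in\K^*$ then $\|g\|_a^*\le a^Tg$.
\item Both $t=\|p-a\|_a$ and $t=\|\tilde p-\tilde a\|_a^*$ satisfy $t^2/(1+t)\le\Phi$, where $\Phi=\Phi(a,p)$. Hence $t\le\Phi+\sqrt\Phi$.
\end{enumerate}
Let $t=\Phi+\sqrt\Phi$. By (B2) and (B4) at $p$, we have $(1+t)p-a\in\K$ and $(1+t)\tilde p-\tilde a\in\K^*$. With (B3) this gives
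\begin{equation}\label{normbound}
\|x\|_a+\|s\|_a^*\le(1+\Phi+\sqrt\Phi)\,(\tilde p^Tx+p^Ts)\qquad\text{for all }(x,s)\in\K\times\K^*.
\end{equation}

\subsection{Cost Model}

We count arithmetic operations, comparisons and square roots of real numbers, and we allow random bits. A \emph{product} is the multiplication of a vector by one of the data matrices or its transpose. A \emph{cone operation} performs one of the following tasks on some or all of the blocks:
\begin{enumerate}[(i)]
\item evaluate $\nabla F_i(a_i)$;
\item multiply a vector by $\nabla^2F_i(a_i)$ or by its inverse;
\item given $z_i$, find $p_i\in\inter\K_i$ that approximately solves
\begin{equation}\label{prox}
p_i+\nabla^2F_i(a_i)^{-1}\nabla F_i(p_i)=z_i.
\end{equation}
\end{enumerate}
The solution of~\eqref{prox} is the proximal point of $F_i$ at $z_i$ in the norm of $\nabla^2F_i(a_i)$. In that norm, the size of $z_i$ and the reciprocal of the permitted residual are always polynomial in the dimension of the problem. Task (iii) may be expensive for an arbitrary cone. For the standard cones it costs about as much as task (ii), as we show in \S\ref{sec:cones}.

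\subsection{Optimality and Infeasibility}

A point $y$ solves~\eqref{qcp} if there are $\lambda$ and $\xi$ with
\[
Cy+c+E^T\lambda=\xi,\qquad Ey=f,\qquad (y,\xi)\in\K\times\K^*,\qquad y^T\xi=0.
\]
The problem is infeasible if some $\lambda$ satisfies
\begin{equation}\label{farkas}
E^T\lambda\in\K^*,\qquad f^T\lambda<0.
\end{equation}
For nonpolyhedral cones neither condition is necessary. The proofs in~\cite{Rag} rely on both, so the next section argues in the primal space.

\section{Homogeneous QCP Formulation}\label{sec:hom}

Following~\cite{Rag}, define the Homogeneous QCP (HQCP)
\begin{equation}\label{hqcp}
\min_{y,\tau}\ \half y^TCy+\tau c^Ty+\frac\theta2(\tau^2-2\tau)\quad\text{s.t.}\quad Ey=f\tau,\quad y\in\K,\quad\tau\ge0.
\end{equation}
With $x=(y,\tau)$, the objective is $\half x^TQx+q^Tx$ and the equations are $Ax=0$, where
\[
Q=\begin{pmatrix}C&c\\c^T&\theta\end{pmatrix},\qquad q=\begin{pmatrix}0\\-\theta\end{pmatrix},\qquad A=\begin{pmatrix}E&-f\end{pmatrix}.
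\]

\subsection{Choice of $\theta$}

Let $\theta^\star=\min\{\psi(y)\,|\,Ey=f\}$ and fix $\theta=1+4|\theta^\star|$. Computing $\theta^\star$ takes one nonsingular symmetric linear system, which costs no more than one iteration of the IIPM below.

\begin{lemma}\label{lem:theta}
The matrix $Q$ is positive definite on the null space of $A$, and $x^TQx\ge\theta\tau^2/2$ there.
\end{lemma}
\begin{proof}
Let $Ax=0$ and $x\ne0$. If $\tau=0$ then $x^TQx=y^TCy>0$ by Assumption~\ref{as:C}. Otherwise $E(y/\tau)=f$, and $x^TQx=\tau^2(2\psi(y/\tau)+\theta)\ge\tau^2(2\theta^\star+\theta)\ge\theta\tau^2/2$.
\end{proof}

\subsection{Equivalence between QCP and HQCP}

\begin{theorem}\label{thm:equiv}
HQCP~\eqref{hqcp} has a unique minimizer. It is $0$ if QCP~\eqref{qcp} is infeasible. Otherwise it is $\hat\tau(y^\star,1)$, where $y^\star$ solves~\eqref{qcp} and $\hat\tau=\theta/(\theta+2\psi(y^\star))>0$.
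\end{theorem}
\begin{proof}
At feasible points with $\tau=0$ the objective is nonnegative, and it vanishes only at $0$. The remaining feasible points are $\tau(\bar y,1)$ with $\tau>0$ and $\bar y$ feasible for~\eqref{qcp}. This settles the infeasible case.

In the feasible case, $y^\star$ exists and is unique by Assumption~\ref{as:C}. The objective at $\tau(\bar y,1)$ is $\tau^2(\psi(\bar y)+\theta/2)-\theta\tau$. Its minimum over $\tau$ is $-\theta^2/(2\theta+4\psi(\bar y))$, attained only at $\tau=\theta/(\theta+2\psi(\bar y))$. This value is negative and strictly increasing in $\psi(\bar y)$, which proves the claim.
\end{proof}

\section{Infeasible Interior Point Method (IIPM)}\label{sec:iipm}

From now on we work with the standard form
\begin{equation}\label{std}
\min_{x\in\R^{N-1}}\ \half x^TQx+q^Tx\quad\text{s.t.}\quad Ax=b,\quad x\in\K.
\end{equation}
We assume that $A$ has full row rank, that $Q$ is symmetric and positive semidefinite on the null space of $A$, and that $\K$ satisfies Assumption~\ref{as:K}. The HQCP has this form with $b=0$ and $N=n+2$, once the half-line for $\tau$ is counted as a block. In general, $\K$ denotes the product of the blocks of the problem at hand.

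The linear optimality conditions of~\eqref{std} define the affine set
\begin{equation}\label{kktset}
\F=\{(x,s)\,|\,Ax=b,\ s=Qx+q+A^T\lambda\text{ for some }\lambda\}.
\end{equation}
An \emph{$\epsilon$-solution} consists of $u\in\K\times\K^*$ and $u'\in\F$, with its multiplier $\lambda'$, such that
\[
G(u)\le\epsilon,\qquad\|u-u'\|_2\le\epsilon.
\]

\subsection{Monotone Sets and Weighted Centers}

Call an affine set $\F\subset\R^k\times\R^k$ \emph{monotone} if it has dimension $k$ and $G(u-u')\ge0$ for all $u,u'\in\F$. The set~\eqref{kktset} is monotone. For $H\succ0$, any difference $(\Delta x,\Delta s)$ of points of a monotone set satisfies
\begin{equation}\label{lip}
\|\Delta x\|_H^2+\|H^{-1}\Delta s\|_H^2\le\|\Delta x+H^{-1}\Delta s\|_H^2,
\end{equation}
where $\|g\|_H^2=g^THg$. Hence for every $v$ there is exactly one $(x,s)\in\F$ with
\begin{equation}\label{solve}
x+H^{-1}s=v.
\end{equation}
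We call the computation of this point a \emph{solve}. For the set~\eqref{kktset} it amounts to the Newton system
\begin{equation}\label{newton}
\begin{pmatrix}Q+H&A^T\\A&0\end{pmatrix}\begin{pmatrix}x\\\lambda\end{pmatrix}=\begin{pmatrix}Hv-q\\b\end{pmatrix},
\end{equation}
whose matrix is nonsingular.

A \emph{$w$-center} of $\F$ is a point $u^\circ=(x^\circ,s^\circ)\in\F$ with $x^\circ\in\inter\K$ and $s^\circ=-\nabla F(x^\circ)$. The algorithm maintains an \emph{anchor} $a\in\inter\K$, which fixes the block diagonal matrix $H=\nabla^2F(a)$. Until further notice, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $H$. For $p\in\inter\K$ put
\[
V(p)=p+H^{-1}\tilde p,\qquad Z(p)=p-H^{-1}\tilde p.
\]
Then $V(a)=2a$ and $Z(a)=0$, and the equation $Z(p)=z$ is~\eqref{prox}. The solution of~\eqref{solve} with $v=2a$ has the form $(a+g,\tilde a-Hg)$. We call it the \emph{Newton point} of $a$. The anchor is \emph{$\gamma$-central} for $w$ if $\|g\|^2\le\gamma^2\min_iw_i$. Dividing $w$ and the $s$-components of $\F$ by the same number preserves this property, so we may always \emph{normalize} to $\min_iw_i=1$. If $\gamma<1$, then (B1) and (B2) show that the Newton point satisfies
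\begin{equation}\label{newtonpt}
(a+g,\tilde a-Hg)\in\inter\K\times\inter\K^*,\qquad G(a+g,\tilde a-Hg)=\nu(w)-\|g\|^2\le\nu(w).
\end{equation}

To obtain a first center we add one scalar block $(\sigma,\kappa)$ with barrier $-\log\sigma$. Let $\F$ be monotone, and take $u^\flat\in\F$, $e\in\inter\K$, weights $w$ and $\zeta\ge1$. Put $r=\zeta(e,\tilde e)-u^\flat$. The \emph{extension} $\widehat\F$ consists of all $((x,\sigma),(s,\kappa))$ such that, for some $u'\in\F$,
\begin{equation}\label{ext}
u:=(x,s)=u'+\sigma r,\qquad\kappa=\zeta^2+(1-\sigma)G(r)-[u'-u^\flat,r].
\end{equation}
Thus $\sigma$ measures the infeasibility of $u$.

\begin{lemma}\label{lem:ext}
The set $\widehat\F$ is monotone, and $((\zeta e,1),(\zeta\tilde e,\zeta^2))$ is its center for the weights $\zeta^2(w,1)$. A solve for $\widehat\F$ reduces to two solves for $\F$. Every point of $\widehat\F$ satisfies
\begin{equation}\label{gapid}
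G(u)+\sigma\kappa=G(u')+\sigma\big(\zeta^2(\nu(w)+1)-G(u^\flat)\big).
\end{equation}
\end{lemma}
\begin{proof}
The parametrization by $(u',\sigma)$ is affine and injective. For a difference of two points, $\Delta\kappa=-\Delta\sigma\,G(r)-[\Delta u',r]$, so $G(\Delta u'+\Delta\sigma\,r)+\Delta\sigma\Delta\kappa=G(\Delta u')\ge0$. The center is the point with $u'=u^\flat$ and $\sigma=1$, by (B1). In a solve, the equations of the old blocks determine $u'$ as an affine function of $\sigma$. Two solves for $\F$ give this function, and one scalar equation remains. Finally, expanding~\eqref{ext} gives $G(u)+\sigma\kappa=G(u')+\sigma(\zeta^2+G(r)+[u^\flat,r])$, and $G(r)+[u^\flat,r]=G(u^\flat+r)-G(u^\flat)=\zeta^2\nu(w)-G(u^\flat)$.
\end{proof}

\subsection{IIPM for HQCP}

The extension of~\eqref{kktset} has dimension $N$. For its blocks, including the new one, define
\begin{equation}\label{weights}
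\bar w_i=\min\{n_i,\sqrt N\},\qquad\bar\nu=\max\Big\{1,\frac{\nu(\bar w)}N\Big\},\qquad\delta=\frac1{3\sqrt{\bar\nu}}.
\end{equation}
Note that $\min_i\bar w_i=1$, $\sum_i\bar w_i\le N$ and $2\le\nu(\bar w)\le N^{3/2}$. Algorithm~\ref{alg:iipm} follows the centers for the weights $\mu\bar w$. For the HQCP we take $u^\flat=(0,q)$. For other problems we take the point of $\F$ with $x+s=0$.

\begin{algorithm}[ht]
\KwData{$\zeta\ge1$ and $\epsilon\in(0,1]$.}
Form the extension $\widehat\F$ of~\eqref{kktset} from $u^\flat$, $e$, the weights~\eqref{weights} and $\zeta$.\\
Set $a=(\zeta e,1)$ and $\mu=\zeta^2$.\\
\While{$\mu\,\nu(\bar w)>\epsilon$}{
Set $\mu\leftarrow\mu/(1+\delta)^2$ and $a\leftarrow a/(1+\delta)$.\\
Set $a\leftarrow\Center(\widehat\F,\mu\bar w,a)$ with $\Lambda=N$, $\rho=\sqrt N$, $\gamma=1/8$.}
Return the points $u,u'$ that~\eqref{ext} associates with the Newton point of $a$.
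\caption{IIPM for~\eqref{std}}\label{alg:iipm}
\end{algorithm}

The procedure $\Center(\F,w,a)$ has three parameters: a bound $\Lambda\ge1$ on the initial divergence from the center, a cap $\rho\in[1,\sqrt\Lambda]$ on the frozen weight, and a tolerance $\gamma\in(0,1/8]$. It normalizes the weights and sets
\[
h=11\Lambda/\rho,\qquad T=\lceil40h\rceil,\qquad\eta=\gamma^2/1000.
\]
A \emph{trial} starts from $a$ and performs $\lceil\log_8(\Lambda/\eta)\rceil$ rounds of Algorithm~\ref{alg:round}, the output of each round being the anchor of the next. If the last anchor is $\gamma$-central, which one solve decides, it is returned. Otherwise a new trial starts from $a$.

\begin{algorithm}[ht]
\KwData{An anchor $a$, with $H=\nabla^2F(a)$.}
Draw $J$ uniformly from $\{1,\dots,T\}$. Set $z=0$ and $S=\emptyset$, and let $L$ contain all blocks.\\
\While{true}{
Find $p_L$ with $\|Z(p_L)-z_L\|^2\le\eta$, and set $v_L=V(p_L)$.\\
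If $S\ne\emptyset$, obtain $p_S$ and $u_S=(x_S,s_S)$ from the frozen subproblem, and set $v_S=x_S+H_S^{-1}s_S$.\\
Solve~\eqref{solve} for $u=(x,s)\in\F$. Set $p=(p_L,p_S)$, $g_L=x_L-p_L$ and $g_S=0$.\\
Take the largest $\alpha\in(0,1]$ with $\|z_i+\alpha g_i\|\le h\sqrt{w_i}$ for all $i\in L$, and set $z\leftarrow z+\alpha g$.\\
Move every block with $\|z_i\|=h\sqrt{w_i}$ from $L$ to $S$.\\
If $\sum_{i\in S}w_i\ge\rho$, abort and return $a$.\\
If $\alpha=1$ for the $J$th time, return $p$.}
\caption{One round of \Center}\label{alg:round}
\end{algorithm}

All solves in a round use the same $H$. A pass through the loop is \emph{full} if $\alpha=1$. Every other pass freezes a block, so a round has at most $T+\lceil\rho\rceil\le2T$ passes.

It remains to define the frozen subproblem. It never arises when $\rho=1$. In the calls made by Algorithm~\ref{alg:iipm}, it arises only while $\sum_{i\in S}\bar w_i<\sqrt N$. Then $\bar w_i=n_i$ on $S$, and so $n_S:=\sum_{i\in S}n_i<\sqrt N$. Let
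\[
\G=\{u_S\,|\,u\in\F,\ x_L+H_L^{-1}s_L=v_L\}.
\]
This set is parametrized by $v_S$ through~\eqref{solve}. It is monotone, because a difference with $\Delta v_L=0$ has $G(\Delta u_L)=-\|\Delta x_L\|^2\le0$. The subproblem is solved in three steps.
\begin{enumerate}[(S1)]
\item Form the extension $\widehat\G$ from the point $u^\flat\in\G$ with $v_S=0$, the interior point $a_S$, unit weights, and a power of two $\zeta_S\in[c_0N^6,2c_0N^6)$. Here $c_0$ is a sufficiently large absolute constant. Start from the center given by Lemma~\ref{lem:ext}.
\item For $t=\zeta_S^2/2,\zeta_S^2/4,\dots,1$, give block $i\in S$ the weight $\max\{\bar w_i,t\}$ and the new block the weight $t$. Multiply each block of the current anchor by the square root of the ratio of its new weight to its old one. Then call \Center\ for $\widehat\G$ with parameters $(n_S+2,\,1,\,\eta/4)$ in place of $(\Lambda,\rho,\gamma)$.
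\item Return the $S$-part of the last anchor as $p_S$. Return as $u_S$ the point $u'\in\G$ that~\eqref{ext} associates with its Newton point.
\end{enumerate}

\subsection{Complexity}

The proof of Theorem~\ref{thm:main} uses five more lemmas. Lemma~\ref{lem:change} bounds the divergence created by a change of weights. Lemmas~\ref{lem:round} and~\ref{lem:center} show that \Center\ removes it. Lemma~\ref{lem:frozen} treats the frozen subproblem, and Lemma~\ref{lem:krylov} the linear systems.

We begin with an identity. For $p,x^\circ\in\inter\K$, $u^\circ=(x^\circ,-\nabla F(x^\circ))$ and any $g$, expanding the product gives
\begin{equation}\label{key}
G\big((p+g,\tilde p-Hg)-u^\circ\big)=-\Phi(p,x^\circ)-\langle g,Z(p)-Z(x^\circ)\rangle-\|g\|^2.
\end{equation}
It holds for any subset of the blocks. Since $Z(x^\circ)=Z(x^\circ)-Z(a)$, (B4) gives, for weights at least one,
\begin{equation}\label{zbound}
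\|Z(x^\circ)\|\le2\big(\Phi(a,x^\circ)+\Phi(a,x^\circ)^{1/2}\big).
\end{equation}

\begin{lemma}\label{lem:change}
Let the monotone set $\F$ have a center for some weights.
\begin{enumerate}[(a)]
\item It has a center for all positive weights.
\item Let $a$ be $\frac18$-central for $w$, let $w/2\le w'\le w$, and normalize so that $\min_iw_i'=1$. Put $a_i'=(w_i'/w_i)^{1/2}a_i$, and let $(x^\circ,s^\circ)$ be a $w'$-center. Then the divergence for the weights $w'$ satisfies
\[
\Phi(a',x^\circ)\le4D+1,\qquad D=\sum_i\big(\sqrt{w_i}-\sqrt{w_i'}\big)^2\nu_i.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The weights that have a center form an open set, by~\eqref{lip} and the implicit function theorem. Let $u^0$ be a center, and let $u^j$ be centers for weights $w^j\to w>0$. Monotonicity gives $[u^j,u^0]\le\nu(w^j)+G(u^0)$. As $u^0$ is interior to $\K\times\K^*$, the $u^j$ are bounded. The gradients $\nabla F_i(x_i^j)$ are then bounded, so by convexity the values $F_i(x_i^j)$ are bounded above. Any limit point of $u^j$ is therefore interior, and it is a $w$-center. The claim follows because the set of positive weights is connected.

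(b) By (B1), the anchor $a$ with weights $w$ and the anchor $a'$ with weights $w'$ give the same $H$. Let $\tilde a$ refer to $w$, and put $\phi_i=\tilde a_i^Tx_i^\circ+a_i^Ts_i^\circ-2(w_iw_i')^{1/2}\nu_i$. Block $i$ contributes $(w_i'/w_i)^{1/2}\phi_i$ to $\Phi:=\Phi(a',x^\circ)$. Hence $\phi_i\ge0$ and $\Phi\le\sum_i\phi_i$. The Newton point $(a+g,\tilde a-Hg)$ has $\|g\|\le\sqrt2/8\le1/4$. Monotonicity and~\eqref{newtonpt} give
\[
\tilde a^Tx^\circ+a^Ts^\circ-\langle g,x^\circ-H^{-1}s^\circ\rangle\le\nu(w)+\nu(w').
\]
Using~\eqref{zbound} for $a'$ and $w'$, we obtain $\Phi\le D+\half(\Phi+\sqrt\Phi)$. Since $\sqrt\Phi\le(\Phi+1)/2$, the bound follows.
\end{proof}

In the next two lemmas the weights are normalized and $u^\circ=(x^\circ,s^\circ)$ is a $w$-center. We write $\Phi_S$ and $\Phi_L$ for the parts of the divergence on $S$ and $L$. Both lemmas assume the following condition. It is vacuous for $\rho=1$, and Lemma~\ref{lem:frozen} verifies it for the calls of Algorithm~\ref{alg:iipm}.
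\begin{enumerate}
\item[(F)] In every round whose anchor has $\Phi(a,x^\circ)\le\Lambda$, the frozen subproblems return points with
\[
G(u_S-u_S^\circ)\le-\tfrac12\Phi_S(p,x^\circ)+\tfrac12\eta.
\]
\end{enumerate}

\begin{lemma}\label{lem:round}
Suppose that \textup{(F)} holds and that $\Phi_0:=\Phi(a,x^\circ)\le\Lambda$. Then the round does not abort, and its output satisfies $\mathbb E\,\Phi(p,x^\circ)\le\Phi_0/8+4\eta$.
\end{lemma}
\begin{proof}
Let the round run until it aborts or completes $T$ full passes, so that $J$ only selects the output. Put $z^\circ=Z(x^\circ)$.

In each pass, $u_L=(p_L+g_L,\tilde p_L-H_Lg_L)$. We use monotonicity, then~\eqref{key} on $L$ and (F) on $S$:
\[
0\le G(u-u^\circ)\le-\Phi_L(p,x^\circ)-\langle g_L,Z(p_L)-z_L^\circ\rangle-\|g\|^2-\tfrac12\Phi_S(p,x^\circ)+\tfrac12\eta.
\]
Replacing $Z(p_L)$ by $z_L$ changes the inner product by at most $(\|g\|^2+\eta)/2$. Therefore
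\[
\Phi(p,x^\circ)\le-2\langle g,z-z^\circ\rangle-\|g\|^2+2\eta.
\]
Multiplying by $\alpha\le1$ gives
\[
\alpha\,\Phi(p,x^\circ)\le\|z-z^\circ\|^2-\|z+\alpha g-z^\circ\|^2+2\eta.
\]
Sum over the passes $j$ made so far. There are at most $2T$ of them, and $z$ starts at $0$, so
\begin{equation}\label{telescope}
\sum_j\alpha_j\Phi(p^j,x^\circ)\le2\langle z,z^\circ\rangle-\|z\|^2+4\eta T.
\end{equation}

Write $\Phi_0=\sum_iw_i\varphi_i$, where $\varphi_i$ is the divergence between $a_i$ and $x_i^\circ$ for the unweighted barrier $F_i$. Applying~\eqref{zbound} to $F_i$ gives $\|z_i^\circ\|\le2\sqrt{w_i}(\varphi_i+\sqrt{\varphi_i})$. The step rule keeps $\|z_i\|\le h\sqrt{w_i}$ in every block. By the Cauchy--Schwarz inequality,
\[
2\langle z,z^\circ\rangle\le4h\Phi_0+4\|z\|\sqrt{\Phi_0}\le(4h+8)\Phi_0+\tfrac12\|z\|^2.
\]
Since $h\ge11$, inequality~\eqref{telescope} becomes
\begin{equation}\label{energy}
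\sum_j\alpha_j\Phi(p^j,x^\circ)+\tfrac12\|z\|^2\le5h\Phi_0+4\eta T.
\end{equation}

A frozen block keeps $\|z_i\|^2=h^2w_i$. With $T\le41h$ and $328\eta<1\le\Lambda$, inequality~\eqref{energy} gives
\[
\sum_{i\in S}w_i\le\frac{10\Lambda+328\eta}h<\frac{11\Lambda}h=\rho.
\]
So the round does not abort. Keeping only the $T$ full passes in~\eqref{energy} and dividing by $T\ge40h$ gives the bound on the expectation.
\end{proof}

\begin{lemma}\label{lem:center}
Suppose that \textup{(F)} holds and that $\Phi(a,x^\circ)\le\Lambda$. Then \Center\ returns a $\gamma$-central anchor after an expected number of $O(\log(\Lambda/\gamma))$ rounds.
\end{lemma}
\begin{proof}
For the Newton point of any anchor, monotonicity and~\eqref{key} with $p=a$ give $\|g\|\le\|Z(x^\circ)\|$. By~\eqref{zbound}, an anchor with divergence at most $\gamma^2/16$ is thus $\gamma$-central.

Consider one trial, and put $k=\lceil\log_8(\Lambda/\eta)\rceil$. Let $X_j$ be the divergence after $j$ rounds if all earlier anchors had divergence at most $\Lambda$, and let $X_j=0$ otherwise. Lemma~\ref{lem:round} gives $\mathbb EX_j\le\mathbb EX_{j-1}/8+4\eta$, and hence $\mathbb EX_j\le8^{-j}\Lambda+5\eta$. The trial can fail only if $X_j>\Lambda$ for some $1\le j<k$, or if $X_k>\gamma^2/16$. By Markov's inequality and $\Lambda/\eta\ge64000$, this has probability at most
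\[
\frac17+\frac{5k\eta}\Lambda+\frac{96\eta}{\gamma^2}<\half.
\]
The expected number of trials is therefore at most two.
\end{proof}

\begin{lemma}\label{lem:frozen}
Consider the calls of \Center\ made by Algorithm~\ref{alg:iipm}. Given the affine parametrization of $\G$, steps \textup{(S1)--(S3)} take an expected number of $\Ot(n_S)$ cone operations on the blocks in $S$ and $\Ot(n_S^3)$ other operations. Moreover, \textup{(F)} holds.
\end{lemma}
\begin{proof}
We first bound the cost. In each stage of (S2) the smallest new weight is $t$, and the square root of each weight changes by at most $(\sqrt2-1)\sqrt t$. Since $\nu_i\le n_i$, Lemma~\ref{lem:change} applies with $D\le(n_S+1)/4$. The initial divergence is thus at most $n_S+2$, and Lemma~\ref{lem:center} applies with $\rho=1$. There are $O(\log N)$ stages, each with an expected number of $O(\log N)$ rounds. A round forms and factorizes one matrix of order $O(n_S)$. It then makes $O(n_S)$ passes, each with $O(1)$ cone operations and $O(n_S^2)$ other operations. This proves the cost bound, whatever the outer anchor is.

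For (F), assume that $\Phi(a,x^\circ)\le N$. Let $(\bar u,\sigma,\kappa)$ be the last Newton point in $\widehat\G$, so that $u_S=\bar u-\sigma r$. The last weights are $(\bar w_S,1)$. Apply~\eqref{key} and~\eqref{zbound} on $S$, with $p_S$ in the role of the anchor. Writing $\Phi_S=\Phi_S(p,x^\circ)$, we obtain
\begin{equation}\label{barbound}
G(\bar u-u_S^\circ)\le-\Phi_S+\frac\eta2\big(\Phi_S+\sqrt{\Phi_S}\big)\le-\half\Phi_S+\frac\eta4.
\end{equation}
It remains to show that subtracting $\sigma r$ changes the left side by at most $\eta/4$.

Measure pairs by $\|(x,s)\|^2=\|x\|_a^2+(\|s\|_a^*)^2$, where $a$ is the outer anchor. All constants below are absolute.
\begin{itemize}
\item By (B1) and (B4), $\|u^\circ\|$ and $\|V(x^\circ)\|$ are $O(N)$.
\item We have $\|z\|\le h\sqrt N=11N$ and $\|v_L\|^2\le\|Z(p_L)\|^2+4\nu(\bar w)$. Hence $\|v_L\|=O(N)$.
\item By~\eqref{lip}, the base point in (S1) has $\|u^\flat\|=O(N)$. Hence $\|r\|=O(\zeta_SN)$.
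\end{itemize}
Monotonicity of the outer set gives
\[
G(u_S-u_S^\circ)\ge-G(u_L-u_L^\circ)\ge-\tfrac14\|v_L-V(x_L^\circ)\|^2=-O(N^2).
\]
It follows that $G(u_S)\ge[\bar u,u_S^\circ]-\sigma[r,u_S^\circ]-O(N^2)$. By~\eqref{newtonpt}, $G(\bar u)+\sigma\kappa\le\nu(\bar w)+1$. Substituting both bounds into~\eqref{gapid} yields
\[
[\bar u,u_S^\circ]+\sigma\big(\zeta_S^2-O(\zeta_SN^2)\big)\le O(N^2).
\]
Here $\sigma>0$ and $[\bar u,u_S^\circ]\ge0$, again by~\eqref{newtonpt}. For large $c_0$ we conclude that $\sigma=O(N^2/\zeta_S^2)$ and $[\bar u,u_S^\circ]=O(N^2)$. Then~\eqref{normbound} gives $\|\bar u\|=O(N^3)$, while $\sigma\|r\|=O(N^3/\zeta_S)$. Consequently
\[
|G(u_S-u_S^\circ)-G(\bar u-u_S^\circ)|\le\sigma\|r\|\,\|\bar u-u_S^\circ\|+\sigma^2\|r\|^2=O(N^6/\zeta_S).
\]
As $\eta=1/64000$ in these calls, this is at most $\eta/4$ for a suitable absolute constant $c_0$. Together with~\eqref{barbound}, it proves (F).
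\end{proof}

The last lemma is the construction of~\cite{EGGSV}. We include its derivation from two published results.
\begin{enumerate}[(R1)]
\item \cite[Theorem~2.1]{EGGSV}. Let $B$ have order $\beta\ell$ and nonzero leading minors of orders $\beta,2\beta,\dots,\ell\beta$. Let $U$ be a stack of $\ell$ copies of $I_\beta$, and let $P$ be block diagonal with blocks $t_1I_\beta,\dots,t_\ell I_\beta$. Then the determinant of $K=(U,\ PBP\,U,\ \dots,\ (PBP)^{\ell-1}U)$ is a nonzero polynomial in $t_1,\dots,t_\ell$.
\item \cite{Morf,BA}; see also~\cite[Chapter~5]{Pan}. Let $W$ be a real matrix of order $k$, given by a factorization $W-\Sigma W\Sigma^T=XY^T$, where $\Sigma$ is the down-shift matrix and $X,Y$ have $j$ columns. In $\Ot(j^2k)$ operations one can decide whether $W$ is nonsingular and, if it is, compute a representation that applies $W^{-1}$ to a vector in $\Ot(jk)$ operations. (Over the reals the algorithm is run on $W^TW$, so no condition on leading minors is needed.)
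\end{enumerate}

\begin{lemma}\label{lem:krylov}
Let $B\succ0$ have order at most $\beta\ell$, where $\ell\le\beta$. After a preparation with an expected number of $O(\beta\ell)$ multiplications by $B$ and $\Ot(\beta^3\ell)$ other operations, any system with matrix $B$ can be solved exactly with $O(\ell)$ multiplications by $B$ and $\Ot(\beta^2\ell)$ other operations.
\end{lemma}
\begin{proof}
Pad $B$ with an identity block, and draw the $t_i$ of (R1) from $\{1,\dots,2\beta\ell^2\}$. The degree of $\det K$ is at most $\beta\ell^2$. By the Schwartz--Zippel lemma, $K$ is nonsingular with probability at least $1/2$.

The matrix $M=K^T(PBP)K$ is block Hankel. Its distinct blocks $U^T(PBP)^jU$, $1\le j<2\ell$, take $O(\beta\ell)$ multiplications by $B$ and $O(\beta^2\ell^2)$ other operations. Permuting rows and columns turns $M$ into a $\beta\times\beta$ array $W$ of $\ell\times\ell$ Toeplitz matrices. Then $W-\Sigma W\Sigma^T$ vanishes outside $\beta$ rows and $\beta$ columns, so (R2) applies with $j=2\beta$. If $M$ is singular we draw again. Otherwise $B^{-1}=PKM^{-1}K^TP$. The matrices $K$ and $K^T$ are never formed. Each is applied to a vector with $\ell-1$ multiplications by $PBP$, using Horner's rule for $K$.
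\end{proof}

We can now prove the main result. Put $\chi=1+\|(e,\tilde e)\|_2+\|u^\flat\|_2$, with $\tilde e$ taken for the weights~\eqref{weights}.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1]$. Algorithm~\ref{alg:iipm} stops after at most
\[
\big\lceil3\sqrt{\bar\nu}\,\log(\zeta^2N^{3/2}/\epsilon)\big\rceil
\]
iterations. Each iteration takes an expected number of $O(N\log N)$ products, $\Ot(N)$ cone operations and $\Ot(N^2)$ other operations. The output is an $\epsilon$-solution in each of the following cases.
\begin{enumerate}[(a)]
\item The problem is HQCP~\eqref{hqcp} under Assumptions~\ref{as:E}--\ref{as:K}, and $\zeta=(1+\theta)\chi/\epsilon$. In this case also $G(u')\le\epsilon$.
\item The problem is any instance of~\eqref{std} that has a point $u^\star\in\F\cap(\K\times\K^*)$ with $G(u^\star)=0$ and $\|u^\star\|_2\le R$, and $\zeta=(1+R)\chi$.
\end{enumerate}
\end{theorem}
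\begin{proof}
By Lemma~\ref{lem:ext} the first anchor is $0$-central. Since $(1+\delta)^2\le2$, Lemma~\ref{lem:change} applies in every iteration, with $D=\delta^2\nu(\bar w)\le N/9$. The initial divergence is at most $4N/9+1\le N$. By Lemmas~\ref{lem:center} and~\ref{lem:frozen}, the next anchor is again $\frac18$-central, and finding it takes an expected number of $O(\log N)$ rounds. The iteration count follows from $2\log(1+\delta)\ge\delta$.

A round makes $O(\sqrt N)$ passes. The linear part of the parametrization of $\G$ does not depend on $v_L$. It is obtained from $O(1)$ solves for each of the fewer than $\sqrt N$ frozen coordinates, and we store these solutions in full. The base point of $\G$ takes one solve per pass. A round therefore makes $O(\sqrt N)$ solves, and by Lemma~\ref{lem:ext} they all use one matrix~\eqref{newton}.

The square of that matrix is positive definite and has order at most $2N$. Apply Lemma~\ref{lem:krylov} to it with $\beta=\ell=\lceil\sqrt{2N}\rceil$. All solves of the round then take $O(N)$ products and cone operations and $\Ot(N^2)$ other operations. By Lemma~\ref{lem:frozen} and $n_S<\sqrt N$, the frozen subproblems take $\Ot(N)$ cone operations and $\Ot(N^2)$ other operations in total. The remaining work of a pass is $O(1)$ cone operations and $O(N)$ arithmetic, since $\alpha$ is found from one scalar quadratic per block. The test at the end of a trial costs no more than a round. This proves the cost bound.

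At termination,~\eqref{newtonpt} gives $u\in\K\times\K^*$, $\sigma,\kappa>0$ and $G(u)+\sigma\kappa\le\epsilon$. In particular $G(u)\le\epsilon$. Identity~\eqref{gapid} reads
\begin{equation}\label{final}
G(u')+\sigma\big(\zeta^2\nu(\bar w)-G(u^\flat)\big)\le\epsilon.
\end{equation}
It remains to bound $\|u-u'\|_2=\sigma\|r\|_2\le\sigma\zeta\chi$.

In case (a), $G(u^\flat)=0$, so~\eqref{final} gives $G(u')\le\epsilon$. Write $u'=(x',s')$ and $x'=(y',\tau')$. By Lemma~\ref{lem:theta},
\[
G(u')=(x')^TQx'-\theta\tau'\ge\theta(\tau')^2/2-\theta\tau'\ge-\theta/2.
\]
Hence $\sigma\zeta^2\le1+\theta$, and $\sigma\zeta\chi\le\epsilon$.

In case (b), monotonicity and $[u,u^\star]\ge0$ give $G(u')\ge[u',u^\star]\ge-\sigma\zeta\chi R$. Also $G(u^\flat)\le\chi^2\le\zeta\chi$. So~\eqref{final} gives $\sigma\zeta^2(\nu(\bar w)-1)\le\epsilon$, and again $\sigma\zeta\chi\le\epsilon$.
\end{proof}

Case (a) does not assume that the HQCP has optimal multipliers. Its output always yields an approximate solution of the QCP or an approximate version of~\eqref{farkas}.

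\begin{corollary}\label{cor:detect}
In case (a), let $\lambda_Q>0$ be the least eigenvalue of $Q$ on the null space of $A$, and put $\epsilon'=\epsilon+\|Q\|_2\big((1+\theta)/\lambda_Q\big)^{1/2}\epsilon^{1/5}$.
\begin{enumerate}[(i)]
\item If $\tau'\ge\epsilon^{2/5}$, then dropping the $\tau$-block and dividing the output by $\tau'$ gives an $\epsilon^{1/5}$-solution of QCP~\eqref{qcp}.
\item Otherwise $E^T\lambda'$ is within $\epsilon'$ of $\K^*$, and $f^T\lambda'\le-\theta+\epsilon'$. In particular, QCP~\eqref{qcp} has no feasible point of norm less than $\theta/\epsilon'-1$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), the scaled $u'$ satisfies the linear optimality conditions of~\eqref{qcp}. The distance is at most $\epsilon/\tau'$ and the gap is at most $\epsilon/(\tau')^2$.

In (ii), $G(u')\le\epsilon$ gives $\lambda_Q\|x'\|_2^2\le\theta\tau'+\epsilon\le(1+\theta)\epsilon^{2/5}$. So $(E^T\lambda',-\theta-f^T\lambda')=s'-Qx'$ is within $\epsilon'$ of $\K^*\times\R_+$. A feasible $y$ then satisfies $-\epsilon'\|y\|_2\le(\lambda')^TEy=f^T\lambda'\le-\theta+\epsilon'$.
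\end{proof}

\section{Operation Counts for the Standard Cones}\label{sec:cones}

We first record the cost of a cone operation on a single block.

\emph{Half-lines and second-order cones.} On a half-line,~\eqref{prox} reads $p-a^2/p=z$, so $p=(z+\sqrt{z^2+4a^2})/2$. On a second-order cone, we apply the automorphism that maps $a$ to the Jordan identity. Equation~\eqref{prox} becomes $p-p^{-1}=z$, and the same formula is applied to the two eigenvalues of $z$. This automorphism, the Hessian and its inverse are applied in $O(n_i)$ operations~\cite{AG}.

\emph{Semidefinite blocks.} For a block of order $d$, a congruence with the Cholesky factor of $a$ again gives $p-p^{-1}=z$, with the Frobenius norm as the local norm. We take $p=(z+Y)/2$, where $Y$ comes from the iteration $Y\leftarrow\half(Y+Y^{-1}(z^2+4I))$ started at $(2+\|z\|_F)I$. The iterates commute with $z$ and stay above $(z^2+4I)^{1/2}$, and the error at least halves in each step. All eigenvalues of $p$ are at least $1/(1+\|z\|_F)$, so the residual is at most polynomially larger than this error. Thus $O(\log N)$ steps suffice, and a cone operation costs $\Ot(d^\omega)$.

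\emph{Blocks of bounded dimension.} Suppose that the derivatives of $F_i$ cost $O(1)$ operations. This covers exponential and power cones if logarithms and powers count as single operations. The required $p$ minimizes $F_i(p)+\frac t2\|p-z\|_a^2$ at $t=1$. For $t=(1+10\|z\|_a)^{-2}$, the point $a/\sqrt t$ has Newton decrement at most $1/10$, by (B1). The barrier method for a convex quadratic objective~\cite[\S3.2]{NN} then reaches $t=1$ in $O(\log N)$ Newton steps, after which Newton's method converges quadratically. The exact $p$ has $\Phi(a,p)\le\|z\|_a^2/4$. By (B2) and (B3), the norms at $a$ and $p$ agree within the factor $\Phi(a,p)+2\nu_i$. So $O(\log N)$ steps give the required residual.

Next we bound $\bar\nu$. Blocks with $\nu_i=O(1)$ contribute $O(N)$ to $\nu(\bar w)$, whatever their dimensions. A semidefinite block has $\nu_i\le\sqrt{2n_i}$. If there are $k$ such blocks, then $\sum_i\sqrt{n_i}\le\sqrt{kN}$ over them, and also $\bar w_i\le\sqrt{n_i}\,N^{1/4}$. Therefore
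\[
\bar\nu=O\big(1+\min\{\sqrt k,N^{1/4}\}\big).
\]
For arbitrary cones, $\bar\nu\le\sqrt N$. These are the iteration counts stated in the abstract.

With the usual interior points, $\|(e,\tilde e)\|_2=N^{O(1)}$. Moreover $\|u^\flat\|_2=\theta$ in case (a) of Theorem~\ref{thm:main}, and $\|u^\flat\|_2\le3R$ in case (b) by~\eqref{lip}. We take $R\ge1$, and write $\nnz$ for the number of nonzero entries of the data. Theorem~\ref{thm:main} now gives the following.

\begin{corollary}\label{cor:socp}
Let $\K$ be a product of half-lines, second-order cones of arbitrary dimensions, and blocks of bounded dimension as above. An $\epsilon$-solution of HQCP~\eqref{hqcp} is found in an expected number of $\Ot\big(n(n+\nnz)\log(n\theta/\epsilon)\big)$ operations. In case (b) the same holds for~\eqref{std}, with $N$ and $R$ in place of $n$ and $\theta$.
\end{corollary}

This bound uses no fast matrix multiplication. For an SDP with a linear objective, the Newton system can be reduced to order $m$, which gives a sharper count.

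\begin{corollary}\label{cor:sdp}
Consider~\eqref{std} with $Q=0$, one semidefinite block of order $d\ge2$, and $m$ independent equations. Suppose that it has a primal-dual optimal pair with zero gap and norm at most $R$. Then an $\epsilon$-solution is found in an expected number of
\[
\Ot\big((m+d)(\nnz+d^\omega)\log(dR/\epsilon)\big)
\]
operations.
\end{corollary}
\begin{proof}
Here $\sqrt N=\Theta(d)$ and $\bar\nu=O(1)$. The semidefinite block has weight $\sqrt N$, so a frozen subproblem contains only the scalar block and costs $\Ot(1)$ operations. A round makes $O(d)$ solves and $O(d)$ further cone operations. Since $Q=0$, system~\eqref{newton} reduces to one with the matrix $AH^{-1}A^T\succ0$ of order $m\le d^2$. A multiplication by this matrix costs $O(\nnz+d^\omega)$. Lemma~\ref{lem:krylov} with $\beta=d$ and $\ell=\lceil m/d\rceil$ performs all solves of a round with $O(m+d)$ such multiplications and $\Ot((m+d)d^2)$ other operations. The point $u^\flat$ takes one more solve of the same kind.
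\end{proof}

\section{Conclusions \& Future Work}\label{sec:concl}

The homogeneous formulation of~\cite{Rag} remains valid over any product of convex cones, and it can be solved without prior information about its solution. For second-order cones and a bounded number of semidefinite blocks, a digit of accuracy costs, up to logarithms, as much as the worst case of CG on one Newton system.

Three questions remain. First, for many semidefinite blocks of intermediate order we obtain up to $n^{1/8}$ iterations per digit rather than a constant. Freezing single eigendirections instead of whole blocks might remove this factor. Second, Lemma~\ref{lem:krylov} depends on exact arithmetic. A bit complexity version, in the spirit of the recent result for a single sparse system~\cite{Kelner}, would need a different solver. Third, the constants are large and we have not implemented the method. Since Algorithm~\ref{alg:round} needs only one factorization per round, a variant based on sparse factorization would be the natural one to test.

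\end{document}
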